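# A Short Proof of the Factor-Two Approximation for Two-Dimensional Phase Unwrapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-dimensional phase unwrapping, one adds whole periods to phase samples on a planar graph so as to minimize the total weight of the discontinuities. Bar-Yehuda and Yavneh showed that, for non-negative weights, the minimum can be approximated within a factor of two in polynomial time. They did so by approximating a charge-balancing problem on general graphs. We prove both results by one short induction, which compares the output with a multigraph of even degrees. This comparison allows uncharged vertices to be eliminated as soon as they appear. The only count that remains is that a forest on $n$ vertices has fewer than $n$ edges, while a multigraph with all degrees at least two has at least $n$. The proof uses no dual solution, no minimal solutions, and no bound on the degrees of charged vertices in a forest.

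## 1 Introduction

An interferometer measures phase only up to a whole number of periods, and phase unwrapping is the task of restoring the missing integers [10]. A widely used criterion asks that the edges across which the restored phase jumps by half a period or more have the least possible total weight. This problem is NP-hard even on grids [7]. The residue-cut approach [12] moves it to the planar dual, where every vertex has an integer charge and one seeks a light subgraph whose components all have total charge zero. Bar-Yehuda and Yavneh [5] gave a 2-approximation algorithm for this charge-balancing problem on arbitrary graphs with non-negative weights, and hence for planar phase unwrapping. Their bound also follows from the theorem of Goemans and Williamson on constrained forests [11].

The shortest earlier proof that we know is the local-ratio form of the Goemans–Williamson argument (see [3]), of which [5] gives a variant. It lowers the weight of each edge according to how many of its ends are charged, and contracts edges that reach weight zero. It then prunes the solution until it is minimal, shows that a minimal solution is a forest with charged leaves, and deduces that the charged vertices have average degree at most two. The algorithm of Agrawal, Klein and Ravi [1] and its descendants [8, 15] avoid pruning, but are analysed through growing moats and the dual solution that these define.

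The non-uniform weight reduction, the pruning and the degree lemma all serve to handle uncharged vertices. Our aim in this paper is to remove those vertices instead. Removing one can nearly double the optimum, and new ones appear whenever charges cancel, so this looks too expensive. However, it never increases the least weight of a solution *with even degrees*, if repeated edges are allowed. We therefore pay the factor of two once, by doubling an optimal solution. One shortcutting of an Euler circuit then replaces all three devices.

The ingredients are familiar. Doubling and shortcutting come from the spanning-tree heuristic for Steiner trees [14], and the elimination formula is Floyd's [9]. Subtracting a constant from all weights is a local-ratio step [4], and plays the role of uniform moat growth. A count of fewer than $n$ connections among $n$ active terminals appears in [15]. Chekuri and Shepherd [6] used Eulerian graphs to obtain the factor two for Steiner forest from a packing theorem and the linear relaxation. Our algorithm also resembles the closest-pair greedy algorithm analysed by Gupta and Kumar [13], which has no subtraction step and whose ratio is at least $8/3$ [2]. The contribution here is the induction of Section 3, which we have not seen elsewhere. The approximation ratio itself is not new.

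## 2 Problem Formulation

Let $G=(V,E)$ be a simple planar graph with edge weights $w\ge 0$, and write $w(F)=\sum_{e\in F}w(e)$. We scale the period to 1, so that the wrapped phase is a vector $\psi\in[0,1)^V$. Given $\Delta\in\mathbb Z^V$, put $\phi=\psi+\Delta$. An edge $uv$ is a *violation* of $\Delta$ if $|\phi(u)-\phi(v)|\ge 1/2$.

**Phase-Unwrapping Problem (PUP):** Find $\Delta\in\mathbb Z^V$ whose violations have minimum total weight.

An edge with $|\psi(u)-\psi(v)|=1/2$ is a violation of every $\Delta$. Such edges add the same non-negative amount to every cost, so we may delete them when seeking a 2-approximation. For any other edge, let $d(u,v)=-d(v,u)$ be the integer nearest to $\psi(v)-\psi(u)$. Then $uv$ is a violation exactly when $\Delta(u)-\Delta(v)\ne d(u,v)$.

### 2.1 From PUP to a charge-balancing problem

Suppose that each vertex $v$ of a graph has an integer *charge* $c(v)$. We call $v$ *charged* if $c(v)\ne0$. A set or multiset of edges is *balanced* if each of its connected components has total charge zero. Isolated vertices count as components.

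**Min Balancing Problem:** Given a graph with non-negative edge weights and integer charges, find a balanced edge set of minimum weight.

This is the Min $c$-UBCC problem of [5], which asks for an edge set $F$ meeting the cut of every vertex set of nonzero charge. Indeed, the vertex sets whose cuts miss $F$ are exactly the unions of components of $F$.

The reduction from PUP is standard [5, 12], and we include it for completeness. Fix a planar embedding of $G$. The dual graph has a vertex for each face, including the outer one, and for each $e\in E$ an edge $e^*$ of weight $w(e)$ joining the faces on the two sides of $e$. The charge of a face is the sum of $d(u,v)$ over the oriented edges $(u,v)$ that have this face on their right. Opposite orientations cancel, so every set $U$ of faces has total charge

$$c(U)=\sum_{(u,v)\in\partial U}d(u,v),\tag{1}$$

where $\partial U$ consists of the oriented edges whose right face is in $U$ and whose left face is not.

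**Proposition 1** *A set $F\subseteq E$ contains all the violations of some $\Delta\in\mathbb Z^V$ if and only if $F^*=\{e^*:e\in F\}$ is balanced. In that case such a $\Delta$ can be found in linear time.*

**Proof.** Suppose that $F$ contains the violations of $\Delta$. Replace $d(u,v)$ by $d(u,v)-\Delta(u)+\Delta(v)$. The added terms telescope around each face, so the charges are unchanged, and $d$ now vanishes outside $F$. If $U$ is a component of $F^*$, then $\partial U$ contains no edge of $F$, and (1) gives $c(U)=0$.

Conversely, suppose that $F^*$ is balanced. The faces inside a simple cycle of $G-F$ form a union of components of $F^*$, so by (1), $d$ sums to zero around that cycle. Sums of $d$ along paths of $G-F$ therefore depend only on the endpoints. Choose a root in each component of $G-F$, and compute by graph search the sum $\Delta(v)$ along a path from $v$ to its root. Then $\Delta(u)-\Delta(v)=d(u,v)$ for every edge $uv\notin F$. □

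Thus the two problems have the same optimal value, and a 2-approximation for Min Balancing in the dual graph yields one for PUP.

## 3 A 2-approximation algorithm

Planarity plays no further part. We work on a complete graph: $V$ is a finite set whose charges sum to zero, and every pair of distinct vertices is an edge with a non-negative weight. The triangle inequality is not assumed. Missing edges are dealt with in the Corollary below.

### 3.1 The elimination algorithm

**Algorithm $\mathbf{EL}(V,w,c)$**

1. If no vertex is charged, return $\emptyset$.

2. Else, if some vertex $z$ is uncharged, *eliminate* it:
   - Let $w'(ab)=\min\{w(ab),\ w(az)+w(zb)\}$ for distinct $a,b\in V-z$.
   - $F'\leftarrow\mathbf{EL}(V-z,w',c)$.
   - Replace each $ab\in F'$ with $w'(ab)<w(ab)$ by $az$ and $zb$, and return the resulting set.

3. Else, *use a lightest edge* $xy$:
   - Let $\delta=w(xy)$, and let $w'(e)=w(e)-\delta$ for every edge $e$.
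   - Obtain $c'$ from $c$ by moving the whole charge of $x$ to $y$.
   - $F'\leftarrow\mathbf{EL}(V,w',c')$.
   - Return a spanning forest of $F'\cup\{xy\}$, that is, a spanning tree of each component.

Each recursive call receives non-negative weights and charges that sum to zero. It also has a smaller value of $|V|$ plus the number of charged vertices. Hence the recursion has depth at most $2|V|$, and the algorithm takes $O(|V|^3)$ operations.

### 3.2 Comparison with even multigraphs

A loopless multigraph $H$ on $V$ is *even* if all its degrees are even. Its size $|H|$ and weight $w(H)$ count edges with multiplicity. Note that merging components, or moving charge within a component, preserves balance.

**Theorem 1** *Let $w\ge0$, and let the charges sum to zero. Then the output $F$ of $\mathbf{EL}(V,w,c)$ is balanced, and $w(F)\le w(H)$ for every balanced even multigraph $H$ on $V$.*

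**Proof.** We use induction on the depth of the recursion. The claim is clear in step 1.

*Step 2.* Each component of $F$ is a union of components of $F'$ and possibly the uncharged vertex $z$. Since $F'$ is balanced by induction, so is $F$.

If $z$ is isolated in $H$, delete it. Otherwise, follow an Euler circuit of its component and skip every visit to $z$: replace the consecutive edges $az,zb$ by $ab$, or by nothing if $a=b$. What remains is a closed walk through all the other vertices of that component. In either case we obtain an even multigraph $H'$ on $V-z$ whose components are those of $H$ with $z$ omitted, so $H'$ is balanced. Now

$$w(F)\le w'(F')\le w'(H')\le w(H),$$

where the middle inequality is the induction hypothesis and the outer two follow from the definition of $w'$.

*Step 3.* By induction, $F'\cup\{xy\}$ is balanced for $c'$. It joins $x$ to $y$, so it is also balanced for $c$, and so is $F$.

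Let $H'$ be $H$ with two copies of $xy$ added. It is even and joins $x$ to $y$, so it is balanced for $c'$. Since $w'\ge0$ and $w'(xy)=0$, induction gives

$$w'(F)\le w'(F')\le w'(H')=w'(H).$$

Every vertex is charged under $c$, so none is isolated in $H$. All degrees in $H$ are therefore at least two, and $|H|\ge|V|$. As $F$ is a forest, $|F|<|V|$. Hence

$$w(F)=w'(F)+\delta|F|\le w'(H)+\delta|H|=w(H).\qquad\square$$

The main result of [5] follows by doubling.

**Corollary** *Every feasible instance of Min Balancing on a simple $n$-vertex graph, with non-negative weights and arbitrary integer charges, can be 2-approximated in $O(n^3)$ operations. The same holds for PUP on an $n$-vertex planar graph with non-negative weights.*

**Proof.** Feasibility implies that the charges sum to zero. Give every missing edge the weight $M=2w(E)+1$, where $E$ is the original edge set, and run $\mathbf{EL}$. Two copies of an optimal solution $F_{\rm opt}$ form a balanced even multigraph. By Theorem 1, the output $F$ is balanced and

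$$w(F)\le 2w(F_{\rm opt})<M.$$

In particular, $F\subseteq E$.

For PUP, the dual graph has $O(n)$ vertices and edges. Discard its loops and keep only a lightest edge from each parallel class, which leaves the optimum unchanged. Then apply the first part and Proposition 1. □

### 3.3 Tightness of the bound

Suppose that the input has $k\ge2$ charged vertices. Their number never increases, so in step 3 we have $|V|\le k$, and therefore $|F|\le|V|-1\le(1-1/k)|H|$. The same induction then gives $w(F)\le(1-1/k)\,w(H)$. This recovers the sharper ratio $2-2/k$ of [11].

On general graphs, that ratio is exact for $\mathbf{EL}$. Take $k$ vertices with charges $k-1,-1,\dots,-1$, joined pairwise by edges of weight 2. Add an uncharged vertex $z$, joined to each of them by an edge of weight 1. The star at $z$ is balanced and has weight $k$. Eliminating $z$ changes no other weight, so the output avoids $z$. It must connect all $k$ charged vertices, and so it weighs at least $2k-2$.

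This example also explains the choice of induction hypothesis. Eliminating $z$ raises the optimum from $k$ to $2k-2$, whereas the doubled star, of weight $2k$, becomes a closed walk of the same weight.
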